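\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calEhat}{\widehat{\mathcal{E}}}
\newcommand{\calLhat}{\widehat{\mathcal{L}}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ftrue}{f^{\mathrm{o}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rbar}{\bar{R}}
\newcommand{\btil}{\tilde{\beta}}
\allowdisplaybreaks

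\title{Noisy gradient descent versus linear estimators:\\
A short proof of the separation, with sharper rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proving that a trained neural network predicts better than every kernel method is a basic goal of deep learning theory.
Suzuki and Akiyama reached it in a teacher-student regression model, through a minimax lower bound for linear estimators and an excess risk bound for noisy gradient descent.
We give short proofs of both bounds.
The lower bound follows from one integration by parts and Bessel's inequality.
The upper bound follows from a Gaussian integral and a relative entropy computation along the iterates.
Apart from the elementary properties of relative entropy, the only result we import is the log-Sobolev inequality for a bounded perturbation of a Gaussian measure.
In particular, we use no posterior contraction theory, local Rademacher complexity, Markov chain ergodic theorem or weak error analysis of stochastic PDEs.
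The proofs cover the whole original range of parameters and improve the exponents on both sides.
\end{abstract}

\section{Introduction}

A theory of deep learning should explain what is gained by training the features of a model.
The neural tangent kernel analysis \citep{jacot} cannot do this, since it turns the trained network into a kernel method.
Nonparametric statistics does separate networks from the large class of {\it linear estimators} \citep{hayakawa}, but typically for an exact empirical risk minimizer.
\citet{SA} obtained a separation for a gradient method.
Their main result has two halves, both about one fixed class of two-layer teacher networks: all linear estimators suffer from the curse of dimensionality (their Theorem 1), and noisy gradient descent attains a rate whose exponent is free of the dimension (their Theorem 2 and Corollary 1).

The original proof draws on several theories.
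For the lower bound, Gaussian bumps are approximated in the convex hull of the model through the Irie--Miyake integral representation.
They are then fed into a theorem of \citet{zhangwong}, which requires control of the number of design points in every cell of a partition.
For the upper bound, the iterates are compared with the invariant law of an infinite dimensional diffusion.
This uses the Lyapunov and minorization analysis of \citet{muzellec} and the weak error estimates of \citet{brehierkopec}.
The risk under the invariant law is then taken from \citet{suzuki}, who treats that law as a Gaussian process posterior.
The later work of \citet{AS} on ReLU teachers keeps the same scheme for the lower bound, and we know of no simpler proof of either half.

In this paper, we prove both halves directly, without any of those results.
Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=0.3mm]
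\item We test linear estimators on plane waves in place of bumps.
A plane wave is a one-dimensional mixture of sigmoids up to a small error, and orthogonality removes any need to control the design.
The lower bound improves from $n^{-(2\btil+d)/(2\btil+2d)-\kappa'}$ to $n^{-2\btil/(2\btil+d)}$.
\item We bound the risk of the iterate by its relative entropy to a Gibbs measure.
This takes two applications of one elementary Gaussian inequality, and works at every inverse temperature $1\le\beta\le n$.
The rate improves from $n^{-\gamma/(\alpha_1+1)}$ to $n^{-(\alpha_1+\min\{\gamma,1/2\})/(\alpha_1+1)}$.
\item We bound that relative entropy uniformly in the width by a finite dimensional computation.
The Gibbs measure is built on the Gaussian law preserved by the {\it discrete} scheme, so the infinite dimensional diffusion never appears.
\end{itemize}

\paragraph{Other related work}
The ingredients have clear precedents.
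\citet{barron} placed orthogonal sinusoids in the convex hull of sigmoids to show that fixed linear spaces approximate networks poorly.
Our lower bound is a statistical version of his argument, combined with the principle that linear estimators cannot exploit non-convexity \citep{donoho,hayakawa}.
We keep from \citet{SA} the reduction to a single neuron whose index depends on $n$.
For related classes, \citet{klusowski} use sinusoids in minimax lower bounds, and \citet{parhi} bound the linear minimax risk.

Our statistical step is PAC-Bayesian \citep{zhang,catoni}; see \citet{tinsi} for shallow networks with Gaussian priors and \citet{audibert} for uniform bounds obtained by Gaussian perturbation.
Lemma \ref{lem:laplace} is a form of the log-determinant bound of \citet{kakade} and \citet{seeger}.
Log-Sobolev inequalities were applied to non-convex learning by \citet{raginsky}.
Our entropy computation follows \citet{vempala}, whose method \citet{AS} use with width dependent constants.
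The modified Gibbs measure, and the reading of the semi-implicit scheme as an exponential integrator, are found in \citet{brehier}, who proves total variation bounds when the nonlinearity has a small Lipschitz constant.

\section{Problem setting and model}

We work in the setting of \citet{SA}.
The data $D_n=(x_i,y_i)_{i=1}^n$ are i.i.d.\ with
$$
y_i=\ftrue(x_i)+\epsilon_i .
$$
The input $x_i$ has law $P_X$ on $[0,1]^d$.
The noise $\epsilon_i$ is centered, independent of $x_i$, and bounded by $U$ in absolute value.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$, so that $\|\fhat-\ftrue\|^2$ is the {\it excess risk} of $\fhat$ under the squared loss.
The Euclidean norm is $|\cdot|$, and $|u|_Q^2:=u^\top Qu$.

\subsection{Model of true functions}

Fix $R\ge1$, scalings $a_m$, activations $\sigma_m$ and positive numbers $\mu_m\searrow0$.
A parameter $W=(w_m)_{m\ge1}$ has one block $w_m=(w_{1,m},w_{2,m})\in\Real^{d+1}\times\Real$ per neuron.
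With $\bar w:=R\tanh(w/R)$, the networks and the teacher class of order $\gamma>0$ are
$$
f_W(x)=\sum_{m\ge1}a_m\bar w_{2,m}\,\sigma_m(w_{1,m}^\top[x;1]),
\qquad
\calF_\gamma=\Big\{f_W \Bigm| \sum_{m\ge1}\mu_m^{-\gamma}|w_m|^2\le1\Big\}.
$$
A network of width $M$ has $w_m=0$ for $m>M$, and its parameter is viewed as a vector in $\Real^{M(d+2)}$.

\section{Estimators}

{\bf Linear estimator}~
An estimator is linear if it can be written as
$$
\fhat(x)=\sum_{i=1}^n y_i\,\varphi_i(x_1,\dots,x_n,x)
$$
with measurable $\varphi_i$ that are square integrable in $x$.
Kernel ridge regression with any kernel, random feature regression and $k$-NN are examples.
The best worst-case performance in this class is
$$
\Rlin(\calF_\gamma):=\inf_{\fhat:\,\text{linear}}\ \sup_{\ftrue\in\calF_\gamma}\EE\|\fhat-\ftrue\|^2 .
$$

\noindent{\bf Noisy gradient descent with regularization}~
The student has width $M$.
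Let $\calLhat(W)=\frac1n\sum_i(y_i-f_W(x_i))^2$ and $G=\nabla\calLhat$.
Given a regularization parameter $\lambda$, let $A$ be the diagonal matrix equal to $A_m=\lambda/\mu_m$ on the $m$-th block.
With step size $\eta$ and inverse temperature $\beta$, the algorithm is the semi-implicit Euler scheme
\begin{equation}\label{eq:alg}
W_{k+1}=S\Big(W_k-\eta G(W_k)+\sqrt{2\eta/\beta}\,\xi_k\Big),\qquad S=(\Id+\eta A)^{-1},
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors.
As in \citet{muzellec}, the starting point is fixed with $|W_0|\le1$; any other bound only changes the constants.

\section{Convergence rate of estimators}

We now state the two bounds and check that they contain the original ones.
Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $U$ and the fixed parameters of the model.
They never depend on $n,M,k,\eta,\beta,\lambda$ or $\ftrue$.

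\begin{Assumption}\label{ass:1}~
\begin{enumerate}[label={\rm(\roman*)},itemsep=0mm,topsep=0.5mm]
\item $\mu_m\le c_\mu m^{-2}$ for some constant $c_\mu$.
\item $|a_m|\le\mu_m^{\alpha_1}$ for some $\alpha_1>1/2$.
\item Each $\sigma_m$ is $C^2$, with $|\sigma_m|\le1$ and $|\sigma_m'|,|\sigma_m''|\le C_\sigma$.
\end{enumerate}
\end{Assumption}
This is the original assumption with the condition on third derivatives dropped.
It bounds every loss $(y_i-f_W(x_i))^2$ and every excess risk $\|f_W-\ftrue\|^2$ by $\Rbar:=(2R\sum_m|a_m|+U)^2$.

\subsection{Minimax lower bound for linear estimators}

The lower bound concerns sigmoids that become steeper as $m$ grows.

\begin{Assumption}\label{ass:2}
$\mu_m=m^{-2}$, $a_m=\mu_m^{\alpha_1}$ and $\sigma_m(u)=b_m^s\sigma(u/b_m)$, where $\sigma(u)=1/(1+e^{-u})$, $b_m=\mu_m^{\alpha_2}$, $\alpha_1>1/2$, $\alpha_2>\gamma/2$ and $s\ge3$.
\end{Assumption}

\begin{Theorem}\label{thm:lower}
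Let Assumption \ref{ass:2} hold, let $P_X$ be uniform on $[0,1]^d$, and let $\mathrm{Var}(\epsilon_1)>0$.
With $\btil=\frac{\alpha_1+(s+1)\alpha_2}{\alpha_2-\gamma/2}$,
$$
\Rlin(\calF_\gamma)\gtrsim n^{-\frac{2\btil}{2\btil+d}} .
$$
\end{Theorem}
See Appendix \ref{app:lower} for the proof.
Since $\frac{2\btil}{2\btil+d}<\frac{2\btil+d}{2\btil+2d}$, this implies Theorem 1 of \citet{SA}, which is the bound $n^{-(2\btil+d)/(2\btil+2d)-\kappa'}$ for every $\kappa'>0$.
The idea is that a linear estimator with small bias on single neurons must reproduce $K^d$ orthogonal waves, and doing so costs variance of order $K^d/n$.

\subsection{Upper bound for deep learning}

When $G=0$, the recursion \eqref{eq:alg} preserves the Gaussian measure
$$
\nu:=\calN(0,V),\qquad V:=\big(\beta A(\Id+\eta A/2)\big)^{-1}.
$$
We take $\nu$ as the prior and define the Gibbs measure $\pi_\eta$ by $\dd\pi_\eta/\dd\nu\propto\exp(-\beta\calLhat)$.
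The factor $\Id+\eta A/2$ matters: without it, the relative entropy below would diverge as $M\to\infty$.
It costs nothing statistically, because it is large only on neurons that are not needed to approximate the teacher.
Let $\rho_k$ be the law of $W_k$ given $D_n$, and put
$$
\Lambda:=\frac{\lambda}{\lambda+\mu_1}e^{-\beta\Rbar},
\qquad
\Gamma_k:=\Big(1+\frac1{\lambda\beta}\Big)e^{-\Lambda\eta k}+\frac{\sqrt\eta}{\Lambda}.
$$

\begin{Proposition}\label{prop:kl}
Let Assumption \ref{ass:1} hold and $\lambda,\eta\le1\le\beta$.
Then, almost surely, $\KL(\rho_k\|\pi_\eta)\lesssim\beta\,\Gamma_k$ for all $M$ and all $k\ge1/\eta$.
\end{Proposition}

This controls the optimization error in the following bound, where the expectation is over both the data and the injected noise.

\begin{Theorem}\label{thm:upper}
Let Assumption \ref{ass:1} hold, $\gamma>0$ and $\lambda,\eta\le1\le\beta\le n$.
For all $M\ge1$, $k\ge0$ and $\ftrue\in\calF_\gamma$,
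$$
\EE\|f_{W_k}-\ftrue\|^2\lesssim
\lambda^{-\frac1{2(\alpha_1+1)}}\beta^{-1}
+\lambda^{\frac{\alpha_1+\min\{\gamma,1\}}{\alpha_1+1}}
+M^{-2(\alpha_1+\gamma)}+\Gamma_k .
$$
\end{Theorem}

In \citet[Propositions 1 and 3]{SA}, the optimization error is
$$
\Xi_k=C_1\Big[C_{W_0}\exp(-\Lambda_\eta^*\eta k)+\frac{\sqrt\beta}{\Lambda_0^*}\,\eta^{1/2-a}\Big],\qquad 0<a<1/4,
$$
for a sufficiently large constant $C_1$.
Their formulas give $C_{W_0}\ge1+c_\mu/(\lambda\beta)$ and $\Lambda_\eta^*,\Lambda_0^*\le\frac12\min\{\lambda/\mu_1,1\}\,\delta$.
The number $\delta$ is specified there only through its order, $\delta=\Omega(\exp(-\Theta(\mathrm{poly}(\lambda^{-1})\beta)))$.
We take the explicit value $\delta=e^{-\beta\Rbar}$, which meets this specification; any smaller value works too.
Then
\begin{equation}\label{eq:constants}
C_{W_0}\gtrsim1+1/(\lambda\beta),\qquad \Lambda_\eta^*,\Lambda_0^*\le\Lambda\le1,
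\end{equation}
and nothing else about these quantities is used.

\begin{Corollary}[Theorem 2 of \citealp{SA}]\label{cor:original}
Let Assumption \ref{ass:1} hold, $\eta<\beta\le\min\{n/(2U^2),n\}$ and $0<\gamma<\alpha_1+1/2$.
If $M\ge\min\{\lambda^{\frac1{4\gamma(\alpha_1+1)}}\beta^{\frac1{2\gamma}},\lambda^{-\frac1{2(\alpha_1+1)}},n^{\frac1{2\gamma}}\}$, then
$$
\EE\|f_{W_k}-\ftrue\|^2\le
C\max\Big\{(\lambda\beta)^{\frac{2}{2\gamma+1}}n^{-\frac{2\gamma}{2\gamma+1}},\
\lambda^{-\frac1{2(\alpha_1+1)}}\beta^{-1},\
\lambda^{\frac{\gamma}{\alpha_1+1}}\Big\}+\Xi_k .
$$
\end{Corollary}
The proof shows that the first entry of the maximum can be deleted.
With the original tuning, Theorem \ref{thm:upper} gives the following rates.

\begin{Corollary}\label{cor:rate}
Under Assumption \ref{ass:1} let $\alpha=\alpha_1$, or under Assumption \ref{ass:2} let $\alpha=\alpha_1+q\alpha_2$ with any $0\le q\le s-2$.
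If $\eta<\beta=\min\{n/(2U^2),n\}$, $\lambda=1/\beta$ and $M\ge n^{\frac1{2(\alpha+1)}}$, then for every $\gamma>0$,
$$
\EE\|f_{W_k}-\ftrue\|^2\lesssim n^{-\frac{\alpha+\min\{\gamma,1/2\}}{\alpha+1}}+\Xi_k .
$$
\end{Corollary}
The second part of Theorem 2 and Corollary 1 of \citet{SA} give the rate $n^{-\gamma/(\alpha+1)}$ for $q\le s-3$ and $\gamma<\alpha+1/2$.
Our exponent is strictly larger throughout that range.
All results of this subsection are proved in Appendix \ref{app:upper}.
We neither use nor reprove the original intermediate result on weak convergence to the invariant law of the diffusion.

\subsection{Comparison between linear estimators and deep learning}

Under the hypotheses of Theorem \ref{thm:lower}, take $\alpha=\alpha_1+(s-2)\alpha_2$, and choose $\eta$ small and then $k$ large so that $\Xi_k\le1/n$.
Noisy gradient descent then beats every linear estimator by a power of $n$ as soon as
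$$
\frac{\alpha+\min\{\gamma,1/2\}}{\alpha+1}>\frac{2\btil}{2\btil+d}.
$$
For any admissible $\alpha_1,\alpha_2,\gamma,s$, this holds when $d$ is large enough.
For $\gamma\ge1/2$ it reads $d(2\alpha+1)>2\btil$.
In the example $s=3$, $\alpha_1=\gamma=\alpha_2/4$ of \citet{SA}, we have $\alpha=5\alpha_1$ and $\btil=34/7$.\footnote{The value printed there is $17/3$; the definition of $\btil$ gives $34/7$.}
The separation therefore holds for every $d\ge2$, and also for $d=1$ if $\alpha_1\ge1$.

\section{Conclusion}

We reproved the separation between noisy gradient descent and linear estimators by direct computations, and obtained better exponents on both sides.
Two choices made this possible: orthogonal waves as test functions, and a prior adapted to the discrete algorithm.
The computational caveat of the original result remains.
Since $\Lambda$ is exponentially small in $\beta$, the guarantee requires a number of iterations exponential in $n$.

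\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take a linear estimator with worst-case risk $r<\infty$.
Put $v=\mathrm{Var}(\epsilon_1)$ and $Tf=\sum_if(x_i)\varphi_i$.
Averaging over the noise gives
\begin{equation}\label{eq:biasvar}
\EE\|Tf-f\|^2+v\,\EE\sum_i\|\varphi_i\|^2\le r\qquad(f\in\calF_\gamma).
\end{equation}
Let $K=\lceil n^{1/(2\btil+d)}\rceil$ and $L=2\pi(dK+1)$.
For $j\in\{1,\dots,K\}^d$, define
$$
e_j(x)=\sqrt2\sin(2\pi j^\top x),\qquad
g_j(x)=\int_{-L}^L\sigma(2\pi j^\top x-t)\cos t\,\dd t .
$$
The $e_j$ are orthonormal.
Since $\sin L=0$, integration by parts gives $g_j(x)=\int_{-L}^L\sigma'(2\pi j^\top x-t)\sin t\,\dd t$.
Over the whole line, this integral equals $\frac{\pi}{\sinh\pi}\sin(2\pi j^\top x)$, because the logistic density $\sigma'$ has characteristic function $\pi\omega/\sinh(\pi\omega)$.
The omitted tails contribute at most $2\sigma(-2\pi)<0.004$.
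As $\pi/\sinh\pi=0.272\ldots$, we get
\begin{equation}\label{eq:wave}
|g_j|\le1\ \text{ on }[0,1]^d,\qquad \langle g_j,e_j\rangle\ge1/6 .
\end{equation}

{\it Bias.}
Let $m$ be the least index with $\mu_m^{-(\alpha_2-\gamma/2)}\ge4L$, so that $\mu_m^{-(\alpha_2-\gamma/2)}\asymp K$.
For $|t|\le L$, set $w_{1,m}=b_m[2\pi j;-t]$ and $w_{2,m}=\mu_m^{\gamma/2}/2$, and let the other blocks vanish.
Then $|w_{1,m}|\le2Lb_m\le\mu_m^{\gamma/2}/2$.
Hence $\calF_\gamma$ contains $x\mapsto\Delta\,\sigma(2\pi j^\top x-t)$, where
$$
\Delta=a_m\bar w_{2,m}b_m^s\asymp\mu_m^{\alpha_1+s\alpha_2+\gamma/2}\asymp K^{1-\btil}.
$$
Linearity of $T$, Minkowski's inequality and \eqref{eq:biasvar} now give, for every $j$,
$$
\big(\EE\|Tg_j-g_j\|^2\big)^{1/2}\le2L\sqrt r/\Delta\lesssim K^{\btil}\sqrt r .
$$

{\it Variance.}
By $|g_j|\le1$, the Cauchy--Schwarz and Bessel inequalities, and \eqref{eq:biasvar},
$$
\sum_j\EE\langle Tg_j,e_j\rangle^2\le n\,\EE\sum_i\sum_j\langle\varphi_i,e_j\rangle^2\le n\,\EE\sum_i\|\varphi_i\|^2\le nr/v .
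$$
So some $j$ satisfies $\EE\langle Tg_j,e_j\rangle^2\le nr/(vK^d)\lesssim K^{2\btil}r$.
For this $j$, \eqref{eq:wave} yields
$$
1/6\le\EE\|g_j-Tg_j\|+\EE|\langle Tg_j,e_j\rangle|\lesssim K^{\btil}\sqrt r .
$$
Therefore $r\gtrsim K^{-2\btil}\asymp n^{-2\btil/(2\btil+d)}$. \qed

\section{Proofs of Proposition \ref{prop:kl}, Theorem \ref{thm:upper} and Corollaries \ref{cor:original} and \ref{cor:rate}}\label{app:upper}

Write $\calE(W)=\|f_W-\ftrue\|^2$ and $\calEhat(W)=\calLhat(W)-\frac1n\sum_i\epsilon_i^2$, so that $\EE\,\calEhat(W)=\calE(W)$.
We denote the $m$-th block of a vector $u$ by $[u]_m$.
The matrices $A,S,V$, and the matrices $H,B,Q,\Theta$ defined below, are scalar on each block.
A subscript $m$ denotes that scalar.

\subsection{Auxiliary lemmas}

We use the chain rule and the data processing inequality for relative entropy, and the following consequence of Jensen's inequality:
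\begin{equation}\label{eq:dv}
\int\phi\,\dd\rho\le\KL(\rho\|\nu)+\log\int e^{\phi}\,\dd\nu .
\end{equation}
We also use the Gaussian log-Sobolev inequality \citep{gross} with the perturbation principle of \citet{holley}.
Together they state that if $\dd\pi/\dd\calN(0,V)\propto e^{-\phi}$ with $0\le\phi\le c$, then every smooth positive density $p$ satisfies
\begin{equation}\label{eq:lsi}
\KL(p\|\pi)\le\frac{e^c}2\int\Big|\nabla\log\frac p\pi\Big|_V^2\,p .
\end{equation}

\begin{Lemma}\label{lem:smooth}
Under Assumption \ref{ass:1}, there is a constant $C$ such that, with $H_m=C\mu_m^{\alpha_1}$ and for all $W,W'$,
$$
|[G(W)]_m|\lesssim\mu_m^{\alpha_1},\qquad
-H\preceq\nabla^2\calEhat(W),\,\nabla^2\calE(W)\preceq H,\qquad
|G(W)-G(W')|^2\lesssim|W-W'|_H^2 .
$$
\end{Lemma}
\begin{proof}
The $m$-th neuron depends only on $w_m$, and its first two derivatives are $O(\mu_m^{\alpha_1})$ uniformly.
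Since the residuals are bounded, the first claim follows.
The second derivative of $(y-f_W(x))^2$ in a direction $u$ is bounded by a constant times
$(\sum_m\mu_m^{\alpha_1}|[u]_m|)^2+\sum_m\mu_m^{\alpha_1}|[u]_m|^2$.
The Cauchy--Schwarz inequality and $\sum_m\mu_m^{\alpha_1}<\infty$ give the second claim.
It says that $H^{-1/2}\nabla^2\calEhat\,H^{-1/2}$ has operator norm at most one, which gives the third.
\end{proof}

\begin{Lemma}\label{lem:laplace}
Let $h$ be a bounded $C^2$ function with $\nabla^2h\succeq-P$, where $P\succeq0$, and let $\Sigma\succ0$.
For every $w$,
$$
h(w)\le\log\int e^h\,\dd\calN(0,\Sigma)+\tfrac12|w|_{\Sigma^{-1}}^2+\tfrac12\log\det(\Id+\Sigma P).
$$
\end{Lemma}
\begin{proof}
Let $Y\sim\calN(0,\Sigma)$ and $b=\nabla h(w)-\Sigma^{-1}w$.
Shifting the variable by $w$ and applying Taylor's formula,
$$
\EE\,e^{h(Y)}=e^{-\frac12|w|^2_{\Sigma^{-1}}}\,\EE\,e^{h(w+Y)-w^\top\Sigma^{-1}Y}
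\ge e^{h(w)-\frac12|w|^2_{\Sigma^{-1}}}\,\EE\,e^{b^\top Y-\frac12|Y|_P^2}.
$$
By symmetry, $e^{b^\top Y}$ may be replaced by $\cosh(b^\top Y)\ge1$.
Finally, $\EE\,e^{-|Y|_P^2/2}=\det(\Id+\Sigma P)^{-1/2}$.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Proposition \ref{prop:kl}]
We condition on the data.
Note that $\eta S=(\Id-S)A^{-1}$ and $(2\eta/\beta)S^2=V(\Id-S^2)$.
Unrolling \eqref{eq:alg} gives
\begin{equation}\label{eq:unroll}
W_k=S^kW_0-\eta\sum_{j<k}S^{k-j}G(W_j)+\sqrt{2\eta/\beta}\sum_{j<k}S^{k-j}\xi_j ,
\end{equation}
and the last term has law $\nu_k:=\calN(0,V(\Id-S^{2k}))$.

\smallskip
{\it Step 1: the entropy at time one.}
Let $\ell=\lceil1/\eta\rceil$, so $1\le\eta\ell\le2$.
By \eqref{eq:unroll},
$$
W_\ell=\sqrt{2\eta/\beta}\sum_{j<\ell}S^{\ell-j}(\xi_j+u_j),\qquad
u_j=\sqrt{\beta/(2\eta)}\,\big(S^jW_0/\ell-\eta G(W_j)\big).
$$
Each shift $u_j$ is determined by the past, and $|u_j|^2\lesssim\beta\eta$.
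The chain rule and data processing give $\KL(\rho_\ell\|\nu_\ell)\le\frac12\sum_{j<\ell}\EE|u_j|^2\lesssim\beta$.
Moreover $S_m^{-2\ell}\ge1+A_m$, so
$$
\log\frac{\dd\nu_\ell}{\dd\pi_\eta}\le\beta\Rbar-\tfrac12\log\det(\Id-S^{2\ell})\le\beta\Rbar+\tfrac{d+2}2\sum_mA_m^{-1}.
$$
Adding the two bounds, $\KL(\rho_\ell\|\pi_\eta)\lesssim\beta+1/\lambda$.

\smallskip
{\it Step 2: one iteration.}
Fix $k\ge\ell$, and put $B=\eta^{-1}\log(\Id+\eta A)$ and $Q=BV$.
Starting from $X_0=W_k$, solve
$\dd X_t=-B(X_t+A^{-1}G(X_0))\,\dd t+\sqrt{2Q}\,\dd\mathcal B_t$
with an independent Brownian motion $\mathcal B$.
Explicitly,
\begin{equation}\label{eq:ou}
X_t=X_0-(\Id-e^{-tB})\big(X_0+A^{-1}G(X_0)\big)+Y_t,\qquad Y_t\sim\calN\big(0,V(\Id-e^{-2tB})\big),
\end{equation}
with $Y_t$ independent of $X_0$.
As $e^{-\eta B}=S$, the density $p_t$ of $X_t$ runs from $p_0=\rho_k$ to $p_\eta=\rho_{k+1}$.
The drift equals $Q(\nabla\log\pi_\eta(X_t)+\beta\zeta_t)$, where
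$$
\zeta_t=G(X_t)-G(X_0)-\tfrac\eta2AG(X_0).
$$
With $\psi_t=\nabla\log(p_t/\pi_\eta)$, the Fokker--Planck equation conditional on $X_0$, averaged over $X_0$, reads
$\partial_tp_t=\nabla\cdot\big(p_tQ(\psi_t-\beta\,\EE[\zeta_t\mid X_t=\cdot\,])\big)$.
Integrating by parts,\footnote{By \eqref{eq:unroll}, $X_0$ is a Gaussian vector plus a bounded one.
For $t>0$, \eqref{eq:ou} thus makes $p_t$ the convolution of a nondegenerate Gaussian with a sub-Gaussian law.
It is smooth, has finite Fisher information, has Gaussian decay together with its derivatives, and $|\log p_t|$ grows at most quadratically.
This justifies the computation.
At the endpoint, $\limsup_{t\downarrow0}\KL(p_t\|\pi_\eta)\le\KL(p_0\|\pi_\eta)$.
Indeed, adding $Y_t$ increases differential entropy, the Jacobian of $X_0\mapsto X_t-Y_t$ tends to $\Id$ uniformly, and $\EE\log\pi_\eta(X_t)$ is continuous in $t$.}
\begin{align}
\frac{\dd}{\dd t}\KL(p_t\|\pi_\eta)
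&=-\EE|\psi_t(X_t)|_Q^2+\beta\,\EE[\psi_t(X_t)^\top Q\zeta_t]
\le-\tfrac12\EE|\psi_t(X_t)|_Q^2+\tfrac{\beta}2\EE|\zeta_t|_{\beta Q}^2\notag\\
&\le-\Lambda\,\KL(p_t\|\pi_\eta)+\tfrac{\beta}2\EE|\zeta_t|_{\beta Q}^2 .\label{eq:dissip}
\end{align}
The last line uses \eqref{eq:lsi} with $c=\beta\Rbar$, and $B_m\ge A_1/(1+\eta A_1)\ge\lambda/(\lambda+\mu_1)$.

\smallskip
{\it Step 3: the error term.}
Let $t\le\eta$ and $z_m=\eta A_m\le\eta/\mu_m$.
From $\beta Q_m=\frac{\log(1+z_m)}{z_m(1+z_m/2)}$ we get $\beta Q_m\le1$ and $z_m^2\beta Q_m\le2\log(1+z_m)\le2\sqrt{z_m}$.
Lemma \ref{lem:smooth} therefore gives
$$
|\zeta_t|_{\beta Q}^2\lesssim\sum_m\mu_m^{\alpha_1}|[X_t-X_0]_m|^2+\sqrt\eta\sum_m\mu_m^{2\alpha_1-1/2}.
$$
By \eqref{eq:unroll}, $\eta\sum_{i\ge1}S^i=A^{-1}$ and $V\preceq A^{-1}$, we have
$\EE|[X_0+A^{-1}G(X_0)]_m|^2\lesssim|[W_0]_m|^2+A_m^{-2}+A_m^{-1}$.
Also $(1-e^{-tB_m})^2\le(1-S_m)^2\le\min\{\sqrt{z_m},z_m^2,z_m\}$, and each coordinate of $Y_t$ has variance at most $2\eta$.
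So \eqref{eq:ou} yields
$$
\EE|[X_t-X_0]_m|^2\lesssim\sqrt{\eta/\mu_m}\,|[W_0]_m|^2+\eta .
$$
Since $\alpha_1>1/2$, the sums over $m$ are bounded uniformly in $M$, and $\EE|\zeta_t|_{\beta Q}^2\lesssim\sqrt\eta$.
Gr\"onwall's inequality, applied to \eqref{eq:dissip} over consecutive iterations, gives
$$
\KL(\rho_k\|\pi_\eta)\lesssim(\beta+1/\lambda)\,e^{-\Lambda\eta(k-\ell)}+\beta\sqrt\eta/\Lambda .
$$
This proves the claim because $\Lambda\eta\ell\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $k<1/\eta$, then $\Gamma_k\ge1/e$ and the bound is trivial.
Let $k\ge1/\eta$ and $\rho=\rho_k$, and set
$$
N=\lambda^{-\frac1{2(\alpha_1+1)}},\qquad \Theta_m=\big(1+(m/N)^2\big)^{-1}.
$$
The number $N$ is the effective number of neurons, in the sense that
\begin{equation}\label{eq:dets}
\log\det(\Id+2\beta VH\Theta^{-1})\lesssim N,\qquad-\log\det(\Id-\Theta)\lesssim N .
\end{equation}
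Indeed, $\beta V_mH_m\lesssim\mu_m^{\alpha_1+1}/\lambda\lesssim(N/m)^{2\alpha_1+2}$.
So the two quantities are at most $(d+2)\sum_m\phi(m/N)$, with $\phi(u)=\log(1+Cu^{-2\alpha_1-2}+Cu^{-2\alpha_1})$ and $\phi(u)=\log(1+u^{-2})$ respectively.
Both functions are decreasing and integrable, and $\sum_m\phi(m/N)\le N\int_0^\infty\phi$.

\smallskip
{\it Step 1: from risk to free energy.}
For fixed $W$, the variable $\chi=(y_1-f_W(x_1))^2-\epsilon_1^2$ satisfies $|\chi|\le\Rbar$, $\EE\chi=\calE(W)$ and $\EE\chi^2\le4\Rbar\,\calE(W)$.
Let $\tau=1/(8\Rbar)$.
The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\EE\,e^{-\tau\chi}\le e^{-\tau\calE(W)/2}$.
By independence, and Jensen's inequality with the exponent $\beta/n\le1$,
$$
\EE\,e^{h(W)}\le1,\qquad\text{where }h:=\tau\beta\big(\tfrac12\calE-\calEhat\big).
$$
Take $\Sigma=(\tau\Theta)^{-1}V$, which does not depend on the data.
Then $Z:=\log\int e^h\,\dd\calN(0,\Sigma)$ has $\EE Z\le0$.
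Lemma \ref{lem:laplace} with $P=2\tau\beta H$, together with \eqref{eq:dets}, shows that for all $W$ simultaneously,
$$
\tfrac\beta2\calE(W)\le\beta\calEhat(W)+\tfrac12|W|^2_{\Theta V^{-1}}+Z/\tau+CN .
$$
By \eqref{eq:dv}, $\int\frac12|W|_{\Theta V^{-1}}^2\,\dd\rho\le\KL(\rho\|\nu)-\frac12\log\det(\Id-\Theta)$.
Integrating against $\rho$ and averaging over the data, we obtain
\begin{equation}\label{eq:free}
\tfrac\beta2\,\EE\,\calE(W_k)\le\EE\Big[\beta\int\calEhat\,\dd\rho+\KL(\rho\|\nu)\Big]+CN .
\end{equation}

\smallskip
{\it Step 2: from free energy to approximation.}
The bracket in \eqref{eq:free} equals $\KL(\rho\|\pi_\eta)-\log\int e^{-\beta\calEhat}\,\dd\nu$.
Bound the first term by Proposition \ref{prop:kl}.
Bound the second by Lemma \ref{lem:laplace} with $h=-\beta\calEhat$, $\Sigma=V$ and $P=\beta H$; the log-determinant is again covered by \eqref{eq:dets}.
For every deterministic $W^\circ$ of width $M$, this gives
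\begin{equation}\label{eq:oracle}
\EE\,\calE(W_k)\lesssim\calE(W^\circ)+\beta^{-1}|W^\circ|_{V^{-1}}^2+N/\beta+\Gamma_k .
\end{equation}

\smallskip
{\it Step 3: truncating the teacher.}
Write $\ftrue=f_{W^*}$ with $\sum_m\mu_m^{-\gamma}|w_m^*|^2\le1$.
Let $W^\circ$ keep the blocks of $W^*$ in $J=\{m\le M\mid\mu_m\ge N^{-2}\}$ and vanish elsewhere.
Outside $J$ we have $\mu_m\lesssim N^{-2}+M^{-2}$, so
$$
\calE(W^\circ)\le\Big(\sum_{m\notin J}\mu_m^{\alpha_1}|w_m^*|\Big)^2
\lesssim\sum_{m\notin J}\mu_m^{\alpha_1}|w_m^*|^2
\lesssim N^{-2(\alpha_1+\gamma)}+M^{-2(\alpha_1+\gamma)} .
$$
Inside $J$ we have $\eta A_m\le\lambda N^2\le1$, so
$$
\beta^{-1}|W^\circ|_{V^{-1}}^2\le\tfrac32\lambda\sum_{m\in J}\mu_m^{-1}|w_m^*|^2
\lesssim\lambda(1+N^{2-2\gamma})=\lambda+N^{-2(\alpha_1+\gamma)} .
$$
Substituting these bounds and the value of $N$ into \eqref{eq:oracle} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:original}]
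Let $\varepsilon=\max\{\lambda^{-\frac1{2(\alpha_1+1)}}\beta^{-1},\lambda^{\frac\gamma{\alpha_1+1}}\}$.
If $\lambda>1$ or $\beta<1$, then $\varepsilon\ge1$.
If $\eta>1$, then $\Xi_k\ge C_1$.
In these cases the trivial bound $\Rbar$ suffices.
Otherwise Theorem \ref{thm:upper} applies, and $C_1\Gamma_k\lesssim\Xi_k$ by \eqref{eq:constants}.
The first two terms of the theorem are at most $\varepsilon$, since $\gamma\le\alpha_1+\min\{\gamma,1\}$.
So is the third, since the condition on the width says that $M^{-2\gamma}\le\max\{\varepsilon,1/n\}=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The cases $\eta>1$ and $\beta<1$ (where $n<2U^2$) are trivial as above.
For $\alpha=\alpha_1$, substitute $\lambda^{-1}=\beta\asymp n$ into Theorem \ref{thm:upper}.
Under Assumption \ref{ass:2}, we use the rescaling of \citet{SA}:
$a_m\sigma_m(u)=\mu_m^{\alpha_1+q\alpha_2}\cdot b_m^{s-q}\sigma(u/b_m)$.
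It changes neither $f_W$ nor the algorithm, and does not increase $\Rbar$.
Since $s-q\ge2$, Assumption \ref{ass:1} now holds with $\alpha_1+q\alpha_2$ in place of $\alpha_1$, and the first case applies.
\end{proof}

\begin{Remark}
The risk bounds also hold for $M=\infty$.
Run all widths with the same noise, starting from truncations of the same $W_0$.
Since $\sum_m|a_m|<\infty$, induction on $k$ shows that each block of $W_k$, and hence $f_{W_k}$, converges to its infinite width counterpart as $M\to\infty$.
The risks then converge by bounded convergence.
\end{Remark}

\end{document}
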